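\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calH}{{\cal H}}
\newcommand{\calI}{{\cal I}}
\newcommand{\calN}{{\cal N}}
\newcommand{\calO}{{\cal O}}
\newcommand{\PFA}{P_{\mbox{\tiny FA}}}
\newcommand{\PMD}{P_{\mbox{\tiny MD}}}
\newcommand{\EFA}{E_{\mbox{\tiny FA}}}
\newcommand{\EMD}{E_{\mbox{\tiny MD}}}
\allowdisplaybreaks

\begin{document}
\title{Multiplications, Comparisons and Error Exponents\\ for Detection in White Gaussian Noise}
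\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much computation is needed to approach the likelihood ratio test (LRT) when a signal is to be detected from $n$ samples in white Gaussian noise. The signal is a known, peak-limited waveform plus IID interference with an arbitrary non-degenerate distribution. Linear operations on real numbers are free. In addition, the detector may perform, adaptively, $m$ comparisons and $k$ nonlinear operations (products, quotients, or evaluations of arbitrary functions of one variable). We fix an operating point where both error exponents are positive, and keep $k/n$ bounded away from one. We show that the smallest possible loss in the false-alarm and missed-detection exponents is then $2^{-4m/(n-k)}$, up to factors polynomial in $m/n$ and an additive term of $(\ln n)/n$. It follows that $(\frac14+o(1))(n-k)\log_2n$ comparisons are necessary and sufficient for both error probabilities to be within a polynomial factor of those of the LRT. In particular, no multiplication-free detector with $O(n)$ comparisons attains the optimal exponents. The lower bound also applies to the size of rectifier (ReLU) networks of any depth, and it is attained by such networks when the interference is Gaussian. Finally, under a mild condition on the cumulant generating function of the interference, we show that no detector with $k+m=o(n)$ has better exponents than the best correlator.
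\end{abstract}

\section{Introduction}

The optimal detector for a pair of known hypotheses is the likelihood ratio test (LRT). In small, power-limited receivers it is often replaced by something cheaper, and the question is then how much reliability a given amount of computation can buy. Merhav \cite{Merhav22}, following his work on optical receivers \cite{Merhav20}, studied this question for the hypotheses
\begin{eqnarray}
& &\calH_0:~~Y_t=N_t,\qquad\qquad t=1,\ldots,n,\\
& &\calH_1:~~Y_t=X_t+N_t,\quad\;\; t=1,\ldots,n.
\end{eqnarray}
Here $\{N_t\}$ is white Gaussian noise, independent of $X_t=s_t+Z_t$, the waveform $\{s_t\}$ is known, and $\{Z_t\}$ is independent and identically distributed (IID) interference. With the aim of saving multiplications, he found the correlator with the best trade-off between the false-alarm (FA) and missed-detection (MD) exponents. He also proposed adding to the correlation either the energy, $\sum_tY_t^2$, or the multiplication-free term $\sum_t|Y_t|$. Marciano and Merhav \cite{MM24} optimized the correlation--energy detector and allowed non-Gaussian $N_t$. These works optimize within a prescribed structure, and so they do not tell whether some other algorithm of the same cost does better.

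A second related line of work concerns quantization for detection \cite{Poor88}, \cite{BB89}, \cite{GH03}, \cite{VB11}. Under regularity conditions, a quantizer with $R$ bits per sample loses an amount of the order of $2^{-2R}$ in the exponent. The resource in that setting is the description length of the data, and the samples are discarded once they are quantized. A detector with a limited number of operations may return to the samples, and may compare arbitrary linear combinations of them. Lower bounds for adaptive linear measurements, with fresh noise in each measurement, appear in \cite{AC12} and \cite{ACD13}.

In complexity theory, it is customary to count only comparisons and non-scalar multiplications \cite{BCS97}. The classical $\Omega(n\log n)$ bounds in such models \cite{DL79}, \cite{BenOr83} concern exact decisions and rest on counting connected components. They do not apply here, because errors are allowed and the acceptance region of the LRT is convex. Costs that are logarithmic in the accuracy are known for uniform approximation of the Euclidean cone by polyhedra \cite{BN01}, and of curved functions by rectifier networks \cite{LS17}, \cite{Yarotsky17}. For average-case approximation by networks of unrestricted depth, Vardi {\em et al.}\ \cite{VRPS21} proved a size bound of $\Omega(n/\log n)$ for an explicit function. De, Nadimpalli and Servedio \cite{DNS23} studied the approximation of convex sets, in Gaussian measure, by a single intersection of half-spaces.

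In this work, we optimize over all detectors of a given cost. Linear operations are free, and a detector may use $m$ comparisons and $k$ nonlinear operations in any adaptive manner. For a peak-limited waveform and non-degenerate interference, the results are as follows.
\begin{enumerate}
\item If $k+m=o(n)$, and the cumulant generating function (CGF) of $Z_t$ has an open domain that contains the origin, then no detector has better exponents than the optimal correlator of \cite{Merhav22} (Theorem \ref{thm:corr}).
\item Fix a point of the optimal trade-off curve at which both exponents are positive, and let $k\le\alpha n$ with $\alpha<1$. The least loss in the exponents is $2^{-4m/(n-k)}$, up to factors polynomial in $m/n$ and an additive term of $(\ln n)/n$ (Theorem \ref{thm:main}). This is our main result. It shows that a loss of $\epsilon$ costs about $\frac14(n-k)\log_2(1/\epsilon)$ comparisons, for all small $\epsilon\ge1/n$. Thus, attaining the LRT exponents takes either $n-o(n)$ nonlinear operations or a superlinear number of comparisons. We are not aware of an earlier superlinear lower bound for attaining optimal error exponents.
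\item The converse applies to networks of rectifiers, or of absolute values, of any depth. For Gaussian $Z_t$ it determines their optimal size to first order (Theorem \ref{thm:relu}).
\end{enumerate}
The detector that attains the bound of item 2 spends its $k$ nonlinear operations on exact log-likelihood ratios. If only products are allowed, the converse remains valid, but we show it to be tight only when $k=0$ or $Z_t$ is Gaussian.

The paper is organized as follows. Section \ref{prelim} defines the model and collects two lemmas. Section \ref{few} treats detectors with few operations. Section \ref{tradeoff} contains the main result and its proof, and Section \ref{networks} treats networks of absolute values.

\section{Assumptions and Preliminaries}
\label{prelim}

We normalize the variance of $N_t$ to one, and denote the law of $\bY=(Y_1,\ldots,Y_n)$ under $\calH_i$ by $P_i$. For the main result, we need only the following assumption.

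\medskip\noindent
{\em Assumption A.} The variables $X_1,\ldots,X_n$ are independent. There is a constant $b$ such that for every $t$, with $X_t'$ an independent copy of $X_t$,
\begin{equation}
\label{assA}
\bE\left\{(X_t-X_t')^2\cdot1\{|X_t|\le b,~|X_t'|\le b\}\right\}\ge 1/b.
\end{equation}

\noindent
This holds whenever $X_t=s_t+Z_t$, the waveform is peak-limited, $|s_t|\le s_{\max}$, and $\{Z_t\}$ is IID and not almost surely constant. No moments of $Z_t$ are required.

\medskip\noindent
{\bf The benchmark.}
The log-likelihood ratio is
\begin{equation}
\ell(\by)=\sum_{t=1}^n\ell_t(y_t),\qquad \ell_t(y)\dfn\ln\bE\{e^{X_ty-X_t^2/2}\}.
\end{equation}
For $\beta\in(0,1)$, let $\psi(\beta)\dfn\ln\int e^{\beta\ell}\,\mbox{d}P_0$, and let $P_\beta$ be the product measure defined by $\mbox{d}P_\beta=e^{\beta\ell-\psi(\beta)}\mbox{d}P_0$. Put $S_\beta\dfn\ell(\bY)-\dot\psi(\beta)$, which has zero mean and variance $\ddot\psi(\beta)$ under $P_\beta$. Then
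\begin{equation}
\label{lr}
\ln\frac{\mbox{d}P_\beta}{\mbox{d}P_0}=e_0(\beta)+\beta S_\beta,\qquad
\ln\frac{\mbox{d}P_\beta}{\mbox{d}P_1}=e_1(\beta)-(1-\beta)S_\beta,
\end{equation}
where $e_0(\beta)\dfn\beta\dot\psi(\beta)-\psi(\beta)$ and $e_1(\beta)\dfn-(1-\beta)\dot\psi(\beta)-\psi(\beta)$. Note that
\begin{equation}
\label{slopes}
\dot e_0(\beta)=\beta\ddot\psi(\beta),\qquad \dot e_1(\beta)=-(1-\beta)\ddot\psi(\beta).
\end{equation}

We fix an operating point $\lambda\in(0,1)$, and set $\EFA\dfn e_0(\lambda)/n$ and $\EMD\dfn e_1(\lambda)/n$. By ``the LRT'' we mean the test that accepts $\calH_1$ when $S_\lambda\ge0$. By (\ref{lr}), its FA and MD probabilities are at most $e^{-n\EFA}$ and $e^{-n\EMD}$. The {\em loss} of a detector is the least $\epsilon\ge0$ for which its error probabilities satisfy
\begin{equation}
\PFA\le e^{-n(\EFA-\epsilon)}\qquad\mbox{and}\qquad\PMD\le e^{-n(\EMD-\epsilon)}.
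\end{equation}
Unless stated otherwise, $c$ and $K$ denote positive constants that depend only on $b$ and $\lambda$, and that may change from line to line. The same dependence is understood in the phrase ``for large $n$''.

\medskip\noindent
{\bf The detectors.}
A detector is a branching program on real registers, which initially hold $Y_1,\ldots,Y_n$. It has three kinds of instructions:
\begin{enumerate}
\item a {\em linear operation} forms an affine combination of registers with constant coefficients;
\item a {\em comparison} branches according to whether a register is non-negative;
\item a {\em nonlinear operation} forms the product or the quotient of two registers, or applies an arbitrary measurable function to one register.
\end{enumerate}
Each terminal node carries a decision. A {\em $(k,m)$-detector} executes at most $k$ nonlinear operations and at most $m$ comparisons on every input. The program may be tailored to $n$ and to the distributions, and it may use a random seed independent of $\bY$. We denote by $\epsilon_n(k,m)$ the infimum of the loss over all $(k,m)$-detectors.

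For example, a correlator is a $(0,1)$-detector. The correlation--energy detector of \cite{Merhav22} is an $(n,1)$-detector, and its variant with $\sum_t|Y_t|$ is a $(0,n+1)$-detector.

The first lemma reduces a detector to a sequence of linear queries. Removing a multiplication by means of one linear constraint is the classical substitution argument \cite{BCS97}.

\begin{lemma}
\label{lem:transcript}
Consider a deterministic $(k,m)$-detector with $k\le n$. Its decision is a function of a {\em transcript} $T\in\reals^k\times\{0,1\}^m$, which consists of the answers to adaptively chosen queries: $k$ values $\langle\bu_i,\by\rangle$, with orthonormal $\bu_1,\ldots,\bu_k$, and the signs of $m$ affine functions of $\by$. The set $\Pi_T$ of inputs that yield $T$ is the intersection of an $(n-k)$-dimensional flat with at most $m$ half-spaces. If $\bY$ has density $p$, then $T$ has density $p^T(T)=\int_{\Pi_T}p$, and the conditional density of $\bY$ on $\Pi_T$ is $p/p^T(T)$. Here $\Pi_T$ carries the Lebesgue measure of its flat.
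\end{lemma}

\noindent
{\em Proof.} We maintain the property that each register is an affine function of $\by$, whose coefficients are determined by the answers so far. Linear operations preserve this property, and a comparison is a sign query. For a nonlinear operation, we query the value of one factor, of the denominator, or of the argument, as the case may be. The result of the operation is then affine in $\by$. The component of a query along the earlier $\bu_i$ is already known, so the queries may be orthonormalized. Redundant or missing queries are replaced by arbitrary new ones.

A sign query splits each current set in two. A real query slices it by parallel hyperplanes whose unit normal is parallel to the current flat. The statements about densities therefore follow by induction from Fubini's theorem. $\Box$

\medskip
For a randomized detector, we apply the lemma to each value of the seed and append the seed to $T$. The law of $T$ when $\bY\sim P$ is denoted by $P^T$.

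\begin{lemma}
\label{lem:reg}
Let Assumption A hold, and let $\beta\in\calI\dfn[\lambda,(1+\lambda)/2]$.
\begin{enumerate}
\item[(a)] For all $y$, we have $|\ell_t(y)|\le K(1+y^2)$ and $e^{-K(1+y^2)}\le\ddot\ell_t(y)\le K(1+y^2)$.
\item[(b)] The marginal densities of $P_\beta$ are at most $Ke^{-cy^2}$. Also, $cn\le\ddot\psi(\beta)\le Kn$, and $e_0(\beta),e_1(\beta)\le Kn$.
\item[(c)] For large $n$, both $P_\beta\{0\le S_\beta\le K\}$ and $P_\beta\{-K\le S_\beta<0\}$ are at least $c/\sqrt n$.
\end{enumerate}
\end{lemma}

\noindent
{\em Proof.} (a) By (\ref{assA}), $\mbox{Pr}\{|X_t|\le b\}\ge c$. Hence $\ln c-b|y|-b^2/2\le\ell_t(y)\le y^2/2$. The second derivative $\ddot\ell_t(y)$ is the variance of $X_t$ under the posterior law, which has density $e^{xy-x^2/2-\ell_t(y)}$ with respect to the law of $X_t$. Writing this variance as half the mean square difference of two independent copies, and using (\ref{assA}), we get $\ddot\ell_t(y)\ge e^{-2b|y|-b^2-y^2}/(2b)$. On the other hand, by Jensen's inequality,
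\[
\ddot\ell_t(y)\le\bE\{(X_t-y)^2|y\}\le2\ln\bE\{e^{(X_t-y)^2/2}|y\}=y^2-2\ell_t(y).
\]

(b) By (a), the normalizing constant of each marginal lies in $[c,1]$. The marginal density is therefore at most $Ke^{-(1-\beta)y^2/2}$, and it is at least $c$ on $[-1,1]$. This bounds the first three absolute moments of $\ell_t(Y_t)$, and gives all the upper bounds. For $|y|\le\frac12$, (a) gives $\ell_t(y+\frac12)-2\ell_t(y)+\ell_t(y-\frac12)\ge c$. Thus $\ell_t$ is at distance at least $c$ from every constant in $L^2[-1,1]$, and $\mbox{Var}\{\ell_t(Y_t)\}\ge c$.

(c) By the Berry--Esseen theorem \cite{Feller71}, the distribution function of $S_\beta$ is uniformly within $K/\sqrt n$ of that of $\calN(0,\ddot\psi(\beta))$. It suffices to take intervals whose length is a sufficiently large constant. $\Box$

\medskip
By (\ref{lr}) and part (c), the error probabilities of the LRT are at least $ce^{-n\EFA}/\sqrt n$ and $ce^{-n\EMD}/\sqrt n$.

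\section{Optimum Detectors with Few Operations}
\label{few}

In this section, $X_t=s_t+Z_t$ with $|s_t|\le s_{\max}$, and $\{Z_t\}$ are IID copies of a zero-mean variable $Z$. We assume that the set where the CGF, $C(w)\dfn\ln\bE\{e^{wZ}\}$, is finite is an open interval containing the origin. This covers the Gaussian, Laplacian, binary and uniform cases of \cite{Merhav22}. Since $|\dot C|$ tends to infinity at any finite endpoint of this interval, the constant
\begin{equation}
v\dfn\max\{\ddot C(w):~|w|+|\dot C(w)|\le s_{\max}\}
\end{equation}
is finite.

\begin{theorem}
\label{thm:corr}
Under these assumptions, for every $(k,m)$-detector with $0<\PFA\le\frac12$, there is a correlation detector with the same FA probability whose MD probability is at most
\begin{equation}
\sqrt{2\pi}\,(1+s_{\max}\sqrt n)\cdot e^{v(k+m)/2}\cdot\PMD.
\end{equation}
\end{theorem}

Thus, each operation is worth at most $v/2$ nats. In particular, the exponents of the optimal correlator are the best possible among all detectors with $k+m=o(n)$. The proof is a change of measure, related to the convexity arguments of \cite{AC12} and \cite{ACD13}. Adaptivity does not matter, because the key bound holds separately for every transcript.

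\medskip\noindent
{\em Proof of Theorem \ref{thm:corr}.}
Let $Q$ be the standard Gaussian tail function, and define $r\ge0$ by $Q(r)=\PFA$. Let $\bw$ maximize the concave function
\[
\calE(\bw)\dfn\langle\bw,\bs\rangle-\sum_{t=1}^nC(-w_t)-\frac{\|\bw\|^2}{2}-r\|\bw\|.
\]
Suppose first that $\|\bs\|>r$, so that $\bw\ne0$. The test that compares $\langle\bw,\bY\rangle$ to $r\|\bw\|$ has FA probability $Q(r)$. By the Chernoff bound, its MD probability is at most $e^{-\calE(\bw)}$. The optimality condition is
\[
\bar x_t\dfn s_t+\dot C(-w_t)=(1+r/\|\bw\|)\,w_t,
\]
which for symmetric $Z$ is the relation found in \cite[Theorem 1]{Merhav22}. Since $w_t$ and $-\dot C(-w_t)$ have the same sign, it implies $|w_t|+|\dot C(-w_t)|\le|s_t|$.

Tilt the law of each $Z_t$ by $e^{-w_tz}$. Under the tilted law, $\bX$ has mean $\bar\bx$ and covariance at most $v$ times the identity. The divergence of the tilted law from the original one is
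\[
D=\langle\bw,\bs-\bar\bx\rangle-\sum_tC(-w_t)=\calE(\bw)-\|\bw\|^2/2.
\]

In Lemma \ref{lem:transcript}, replace every sign query by a real query, so that there are $k'=\min\{k+m,n\}$ real queries in all. Fix a transcript $T$ and a point $\by\in\Pi_T$, and let $H$ be the orthogonal projection onto the span of the queries. Changing measure to the tilted law and using Jensen's inequality, we get
\begin{eqnarray*}
p_1^T(T)&=&(2\pi)^{-k'/2}\,\bE\left\{e^{-\|H(\by-\bX)\|^2/2}\right\}\\
&\ge&(2\pi)^{-k'/2}\exp\left\{-D-\frac12\|H(\by-\bar\bx)\|^2-\frac{vk'}{2}\right\}.
\end{eqnarray*}
The last expression is $e^{-D-vk'/2}$ times the density of $T$ when $\bY\sim\calN(\bar\bx,I)$. Under this Gaussian law, the Neyman--Pearson lemma shows that the detector accepts $\calH_0$ with probability at least $Q(\|\bar\bx\|-r)=Q(\|\bw\|)$. Hence,
\[
\PMD\ge e^{-\calE(\bw)-vk'/2}\cdot e^{\|\bw\|^2/2}Q(\|\bw\|)\ge\frac{e^{-\calE(\bw)-v(k+m)/2}}{\sqrt{2\pi}\,(1+\|\bw\|)},
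\]
and $\|\bw\|\le s_{\max}\sqrt n$.

If $\|\bs\|\le r$, the same argument without tilting gives $\PMD\ge\frac12e^{-v(k+m)/2}$. The asserted bound then exceeds one. $\Box$

\section{Joint Trade-off Between Multiplications and Comparisons}
\label{tradeoff}

We now turn to detectors that come close to the LRT. Throughout this section, $d\dfn n-k$.

\begin{theorem}
\label{thm:main}
Let Assumption A hold, and fix $\lambda\in(0,1)$. There is a constant $K$, depending only on $b$ and $\lambda$, such that for all large $n$, all $0\le k<n$ and all $m\ge1$,
\begin{equation}
\label{main}
\frac{e^{-Kn/d}}{(2+m/n)^5}\cdot2^{-4m/d}-\frac{\ln n}{n}\;\le\;\epsilon_n(k,m)\;\le\;K\left(2+\frac md\right)^4\cdot2^{-4m/d}.
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor}
In the setting of Theorem \ref{thm:main}, let $k\le\alpha n$ for a fixed $\alpha<1$.
\begin{enumerate}
\item[(a)] For $1/n\le\epsilon\le1/16$, the least number of comparisons that achieves a loss of at most $\epsilon$ is
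\[
(n-k)\left[\frac14\log_2\frac1\epsilon+O\left(\log\log\frac1\epsilon\right)\right].
\]
\item[(b)] For fixed $A\ge1$, the least number of comparisons for which both error probabilities are at most $n^A$ times those of the LRT is $(n-k)\left[\frac14\log_2n+O(\log\log n)\right]$.
\end{enumerate}
The implied constants depend only on $b$, $\lambda$, $\alpha$ and $A$.
\end{corollary}

Part (a) follows by solving (\ref{main}) for $m$, since $(\ln n)/n\le\epsilon\ln(1/\epsilon)$ in the stated range. For part (b), the bounds on the LRT in Section \ref{prelim} show that a loss of at most $A(\ln n)/n$ is necessary, and that a loss of $1/n$ is sufficient.

The exponent in (\ref{main}) has a simple interpretation. With $m$ comparisons, the $d$ coordinates that are not measured exactly can be located to within about $2^{-m/d}$ each. On that scale, $\ell_t$ is affine up to an error of order $2^{-2m/d}$, and such an error affects the exponents only to second order.

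For the converse, a bound on the volume of the cells $\Pi_T$ is not enough. On a high-dimensional ball, for instance, the energy is almost constant, although it is a strictly convex function. The proof must therefore use the fact that a cell has few facets. We begin with the easier, direct part.

\medskip\noindent
{\em Proof of the upper bound in Theorem \ref{thm:main}.}
Let $j=\lfloor(m-1)/d\rfloor\ge m/d-2$. We may assume that $j$ exceeds a large constant, since every detector has loss at most $K$ by Lemma \ref{lem:reg}(b). The detector compares $\sum_t\tilde\ell_t(Y_t)$ to $\dot\psi(\lambda)$. For $k$ of the samples, we take $\tilde\ell_t=\ell_t$, at the cost of one nonlinear operation each.

For the remaining samples, let $B^2=8j\ln2/(1-\lambda)$ and $\calO=\{y:~|y|>B\}$. Divide $[-B,B]$ into $2^j-2$ equal intervals. A binary search with $j$ comparisons locates $Y_t$ in one of these intervals or in one of the two outer rays. On $[-B,B]$, let $\tilde\ell_t$ be the piecewise linear interpolant of $\ell_t$, shifted by a constant so that $\Delta_t\dfn\tilde\ell_t-\ell_t$ has zero integral over $[-B,B]$ under the $t$-th marginal of $P_\lambda$. By Lemma \ref{lem:reg}(a), on this interval,
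\[
|\Delta_t|\le KB^4\,4^{-j}\le Kj^24^{-j}\le1.
\]
On $\calO$, let $\tilde\ell_t=\ln(p_1/p_0)$, where $p_i=P_i\{Y_t\in\calO\}$.

Write $z_t=\int e^{\lambda\ell_t}\mbox{d}P_0\ge c$, and consider the two integrals
\begin{equation}
\label{twomgf}
\int e^{\lambda\tilde\ell_t}\,\mbox{d}P_0\qquad\mbox{and}\qquad\int e^{-(1-\lambda)\tilde\ell_t}\,\mbox{d}P_1.
\end{equation}
The contributions of $[-B,B]$ equal $z_t$ times the $P_\lambda$-integrals, over $[-B,B]$, of $e^{\lambda\Delta_t}$ and of $e^{-(1-\lambda)\Delta_t}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both are at most $z_t(1+Kj^42^{-4j})$. The contribution of $\calO$ to either integral is $p_0^{1-\lambda}p_1^\lambda\le2\cdot2^{-4j}$.

Thus, both integrals in (\ref{twomgf}) are at most $z_t(1+Kj^42^{-4j})$. As $\prod_tz_t=e^{\psi(\lambda)}$, the Chernoff bounds with parameters $\lambda$ and $1-\lambda$ show that the loss is at most $Kj^42^{-4j}$. The number of comparisons is $dj+1\le m$. $\Box$

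\medskip\noindent
{\bf The divergence that a transcript must lose.}
The converse rests on the following lemma. In its proof, the detector is given side information that makes the conditional density of $\bY$ vanish smoothly at the facets of its cell. The construction borrows the logarithmic barrier of interior-point methods. It is arranged so that only $O(n)$ nats are revealed, however large $m$ is, and this is what preserves the constant $4$.

\begin{lemma}
\label{lem:key}
Let Assumption A hold. Let $F$ be a smooth concave function with $0<a\le\dot F\le1$, such that $\mbox{\rm d}G=e^{F(\ell)}\mbox{\rm d}P_0$ defines a probability measure. Suppose that the density of $G$ is at most $e^{An}$, and that
\[
\bE_G\|\bY\|^2\le An,\qquad\bE_G|\ell(\bY)-\tau|\le\Lambda,
\]
for some numbers $A$, $\tau$ and $\Lambda$. Then the transcript of every $(k,m)$-detector with $k<n$ satisfies
\begin{equation}
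\label{key}
D(G\|P_0)-D(G^T\|P_0^T)\ge\frac{c\left[ne^{-Kn/d}\,2^{-2m/d}-2\Lambda\right]_+^2}{n\,(2+m/n)^5},
\end{equation}
where $c$ and $K$ depend only on $a$, $A$ and $b$.
\end{lemma}

\noindent
{\em Proof.} By averaging over the seed, we may assume that the detector is deterministic. All expectations and information measures below are under $G$, unless stated otherwise. Put $m'=m+2n$ and $\delta=(n/m')^2\le\frac14$.

\medskip\noindent
{\em Step 1: Side information.} We reveal three further random vectors, $M$, $V$ and $U$.

First, let $M_t=\lfloor Y_t\rfloor$. By Lemma \ref{lem:reg}(a), there is a constant $K_0\ge1$ such that, with $\omega_t\dfn K_0(1+M_t^2)$,
\begin{equation}
\label{curv}
e^{-\omega_t}\le\ddot\ell_t\le\omega_t\quad\mbox{on }[M_t,M_t+1],\qquad\mbox{and}\qquad\sum_t\bE\{\omega_t\}\le Kn.
\end{equation}

Second, let $V_t=Y_t+N_t'/\sqrt{\omega_t}$, where the $N_t'$ are new, independent standard Gaussian variables. Given $(T,M,V)$, the vector $\bY$ lies in a compact polytope $\Pi$ within a $d$-dimensional flat. Almost surely, $\Pi$ has a non-empty interior in this flat. It is defined there by at most $m'$ inequalities $g_j(\by)\ge0$, with non-constant affine functions $g_j$. The conditional density on $\Pi$ is proportional to
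\[
\exp\left\{F(\ell(\by))-\frac12\|\by\|^2-\frac12\sum_t\omega_t(y_t-V_t)^2\right\}.
\]
It is log-concave, because the Hessian of $F\circ\ell$ is $\ddot F\,\nabla\ell\,\nabla\ell^{\top}+\dot F\,\nabla^2\ell\preceq\mbox{diag}(\omega_t)$.

Scale each $g_j$ so that $\bE\{g_j(\bY)|T,M,V\}=1$, and write $g_j$ also for $g_j(\bY)$. We use two standard facts \cite{LV07}: an affine image of a log-concave random vector has a log-concave survival function, and it exceeds its mean with probability at least $1/e$. The conditional survival function of $g_j$ thus equals $1$ at $0$ and is at least $1/e$ at $1$. By Markov's inequality, it is at most $1/2$ at $2$. By log-concavity, it is then at least $e^{-u}$ for $0\le u\le1$, and at most $2^{-u/2}$ for $u\ge2$. Therefore, given $(T,M,V)$,
\begin{equation}
\label{smallball}
\mbox{Pr}\{g_j\le u\}\le u\quad(u>0),\qquad\bE\{g_j^4\}\le K.
\end{equation}

Third, let $\xi_j$ be new, independent variables with density $x^4e^{-x}/24$ on $x>0$, and put
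\begin{equation}
U_j\dfn\min\{g_j/\xi_j,\ \delta\}.
\end{equation}
Given $g_j=g$, the density of $U_j$ at $u<\delta$, and its mass at $\delta$, are respectively
\begin{equation}
\label{likelihood}
\frac{g^5e^{-g/u}}{24u^6}\qquad\mbox{and}\qquad\frac{g^5}{24\delta^5}\int_0^1x^4e^{-gx/\delta}\,\mbox{d}x.
\end{equation}
Each of these is $g^5$ times a smooth, positive, log-convex function of $g$. The first is at most $1/u$, since $x^5e^{-x}\le24$.

Let $\calG=(T,M,V,U)$. The channel from $\bY$ to $\calG$ was designed using $G$, but we use this same channel when $\bY\sim P_0$. Let $\mu$ and $\nu$ be the conditional densities of $\bY$ given $\calG$, under $G$ and under $P_0$, respectively. By the chain rule and the data processing inequality,
\begin{equation}
\label{chain}
D(G\|P_0)-D(G^T\|P_0^T)\ge\bE\{D(\mu\|\nu)\}.
\end{equation}

\medskip\noindent
{\em Step 2: The entropy that remains.} We claim that
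\begin{equation}
\label{entropy}
h(\bY|\calG)\ge-m\ln2-Kn,
\end{equation}
where conditional differential entropies are taken on the $d$-dimensional flat.

By Lemma \ref{lem:transcript}, $h(\bY|T)=h(\bY)-h(T)$, and by assumption, $h(\bY)\ge-An$. The real answers in $T$ form a vector of norm at most $\|\bY\|$. Comparing the law of $T$ with the product of a standard Gaussian and $m$ fair bits gives $h(T)\le m\ln2+Kn$.

Next, $I(\bY;M|T)\le H(M)\le Kn$, because $\bE\sum_tM_t^2\le Kn$. By the capacity formula of the Gaussian channel, $I(\bY;V|T,M)\le\frac12\sum_t\bE\ln(1+\omega_t)\le Kn$.

Finally, condition on $(T,M,V)$. The variables $U_j$ are independent given $\bY$. Hence, their mutual information with $\bY$ is at most the sum of the expected divergences of their conditional laws from any reference law. As the reference, take Lebesgue measure on $(0,\delta)$ together with mass $1-\delta$ at $\delta$. By (\ref{smallball}), $\mbox{Pr}\{U_j<u\}\le u\bE\{\xi_j\}=5u$ for $u\le\delta$. By (\ref{likelihood}), each expected divergence is therefore at most
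\[
\ln\frac1{1-\delta}+\bE\left\{1\{U_j<\delta\}\ln\frac1{U_j}\right\}\le2\delta+5\delta\left(1+\ln\frac1\delta\right)\le8\sqrt\delta.
\]
So $I(\bY;U|T,M,V)\le8m'\sqrt\delta=8n$. Subtracting the three mutual informations from $h(\bY|T)$ proves (\ref{entropy}).

\medskip\noindent
{\em Step 3: The convexity gap.} Let $\bar\by$ and $\Sigma$ be the mean and the covariance matrix of $\mu$, and let $\Omega=\mbox{diag}(e^{-\omega_t})$. By (\ref{curv}),
\[
\Gamma\dfn\bE\{\ell(\bY)-\ell(\bar\by)\}\ge\frac12\bE\{\mbox{tr}(\Omega\Sigma)\}.
\]
Let $\Omega'$ and $\Sigma'$ be the $d\times d$ compressions of $\Omega$ and $\Sigma$ to the direction space of the flat, which contains the range of $\Sigma$. The inequality of the arithmetic and geometric means gives
\[
\mbox{tr}(\Omega\Sigma)=\mbox{tr}(\Omega'\Sigma')\ge d\,(\det\Omega'\cdot\det\Sigma')^{1/d}.
\]
Since $\Omega\preceq I$, eigenvalue interlacing gives $\det\Omega'\ge\det\Omega$. By the maximum entropy property of the Gaussian law, $\det\Sigma'\ge e^{2h(\mu)}/(2\pi e)^d$. Jensen's inequality, (\ref{curv}) and (\ref{entropy}) now yield
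\begin{equation}
\label{gap}
a\Gamma\ge\frac{ad}{4\pi e}\exp\left\{\frac{2h(\bY|\calG)-\sum_t\bE\{\omega_t\}}{d}\right\}\ge ne^{-Kn/d}\,2^{-2m/d}.
\end{equation}

\medskip\noindent
{\em Step 4: Contraction.} Fix $\calG$, and write $\nu=e^{-\Phi}$ in the interior of $\Pi$. By (\ref{likelihood}),
\begin{equation}
\label{Phi}
\Phi(\by)=\frac12\|\by\|^2+\frac12\sum_t\omega_t(y_t-V_t)^2-5\sum_j\ln g_j(\by)-\Phi_0(\by),
\end{equation}
where $\Phi_0$ is smooth and convex. Moreover, $\mu$ is proportional to $e^{F\circ\ell-\Phi}$.

For $0\le\eta\le\frac12$, the map $\by\mapsto\by_\eta\dfn\by-\eta(\by-\bar\by)$ sends $\Pi$ into itself. The image of $\mu$ under this map has entropy $h(\mu)+d\ln(1-\eta)$, and its divergence from $\nu$ is non-negative. Therefore,
\begin{equation}
\label{contract}
D(\mu\|\nu)\ge d\ln(1-\eta)+\bE_\mu\{\Phi(\bY)-\Phi(\bY_\eta)\}.
\end{equation}
Let $\bar g_j=g_j(\bar\by)$. On the segment from $\by$ to $\by_\eta$, the function $g_j$ is at least $g_j(\by)/2$. Also, $|y_t-\bar y_t|\le1$ and $(g_j(\by)-\bar g_j)^2\le g_j(\by)^2+\bar g_j^2$. Taylor's formula, applied to (\ref{Phi}), gives
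\begin{equation}
\label{taylor}
\Phi(\by)-\Phi(\by_\eta)\ge\eta\langle\nabla\Phi(\by),\by-\bar\by\rangle-\frac{\eta^2}2\left[\sum_t(1+\omega_t)+20\sum_j\left(1+\frac{\bar g_j^2}{g_j(\by)^2}\right)\right].
\end{equation}

The density $\mu$ is smooth on $\Pi$ and vanishes on its boundary. Integration by parts within the flat gives $-\int\langle\nabla\mu,\by-\bar\by\rangle=d$, that is,
\begin{equation}
\label{parts}
\bE_\mu\langle\nabla\Phi(\bY),\bY-\bar\by\rangle=d+\bE_\mu\left\{\dot F(\ell(\bY))\,\langle\nabla\ell(\bY),\bY-\bar\by\rangle\right\}.
\end{equation}
By the convexity of $\ell$,
\[
\langle\nabla\ell(\by),\by-\bar\by\rangle\ge[\ell(\by)-\bE_\mu\ell]+[\bE_\mu\ell-\ell(\bar\by)],
\]
and the second bracket is non-negative. Recall that $a\le\dot F\le1$, and note that $\bE|\ell(\bY)-\bE_\mu\ell|\le2\Lambda$. Hence, the average over $\calG$ of the last term in (\ref{parts}) is at least $a\Gamma-2\Lambda$.

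It remains to bound the ratios in (\ref{taylor}). Let $R_j\dfn g_j/U_j=\max\{\xi_j,g_j/\delta\}$. Since $U_j$ is part of $\calG$, we have $\bar g_j/g_j=\bE\{R_j|\calG\}/R_j$. Given $(T,M,V)$, the Cauchy--Schwarz inequality, Jensen's inequality and (\ref{smallball}) give
\[
\bE\left\{\frac{\bar g_j^2}{g_j^2}\right\}\le\sqrt{\bE\{R_j^4\}\cdot\bE\{\xi_j^{-4}\}}\le\frac K{\delta^2},
\]
because $\bE\{\xi_j^{-4}\}=1/24$. There are at most $m'$ such terms, and $m'/\delta^2=n(m'/n)^5$.

Now combine (\ref{contract})--(\ref{parts}), use $\ln(1-\eta)\ge-\eta-\eta^2$, and average over $\calG$. The terms $\eta d$ cancel, and we obtain
\[
\bE\{D(\mu\|\nu)\}\ge\eta\,(a\Gamma-2\Lambda)-\eta^2W,\qquad W\dfn Kn\,(m'/n)^5\ge n.
\]
Let $\gamma\le n$ denote the positive part of the bracket in (\ref{key}). If $\gamma>0$, then $a\Gamma-2\Lambda\ge\gamma$ by (\ref{gap}). The choice $\eta=\gamma/(2W)\le\frac12$ gives $\bE\{D(\mu\|\nu)\}\ge\gamma^2/(4W)$. In view of (\ref{chain}), this proves the lemma. $\Box$

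\medskip
To apply the lemma, we choose a law $G$ that is concentrated just on the $\calH_1$ side of the LRT boundary. A good detector must accept $\calH_1$ under $G$, and so its transcript must retain almost all of the divergence $D(G\|P_0)$.

\medskip\noindent
{\em Proof of the lower bound in Theorem \ref{thm:main}.}
Consider a $(k,m)$-detector with loss $\epsilon$, and let $L\dfn\max\{n\epsilon,\ln n\}$. Since $L\le n\epsilon+\ln n$, it suffices to show that
\begin{equation}
\label{goal}
L\ge ne^{-Kn/d}\,(2+m/n)^{-5}\,2^{-4m/d}.
\end{equation}

For $\beta\in\calI$, to be chosen shortly, let $\rho=\frac12\min\{\lambda,1-\lambda\}$ and
\begin{equation}
\mbox{d}G\dfn\frac1\zeta\exp\left\{-\rho\sqrt{1+S_\beta^2}\right\}\mbox{d}P_\beta,
\end{equation}
where $\zeta$ is the normalizing constant. By Lemma \ref{lem:reg}(c), $\zeta\ge c/\sqrt n$, and so
\begin{equation}
\label{dom}
\frac{\mbox{d}G}{\mbox{d}P_\beta}\le K\sqrt n\,e^{-\rho|S_\beta|}.
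\end{equation}
Consequently, $\bE_G|S_\beta|\le K\ln n$, and $G\{|S_\beta|>K_1\ln n\}\le1/n$ for a constant $K_1$ that does not depend on $\beta$.

The measure $G$ has the form required in Lemma \ref{lem:key}, with a concave $F$ whose derivative lies in $[\beta-\rho,\beta+\rho]\subset[\lambda/2,1]$. By (\ref{dom}) and Lemma \ref{lem:reg}(b), its density is at most $e^{Kn}$, and $\bE_Ge^{c\|\bY\|^2}\le e^{Kn}$. By Jensen's inequality, $\bE_G\|\bY\|^2\le Kn$. Thus, Lemma \ref{lem:key} applies with $\tau=\dot\psi(\beta)$ and $\Lambda=K\ln n$.

Now let $\beta=\lambda+K_2L/n$. By (\ref{slopes}) and Lemma \ref{lem:reg}(b), the constant $K_2$ can be chosen so that
\begin{equation}
\label{shift}
e_1(\beta)\le e_1(\lambda)-(K_1+3)L\qquad\mbox{and}\qquad e_0(\beta)\le e_0(\lambda)+KL,
\end{equation}
provided that $\beta\in\calI$. If $\beta\notin\calI$, then $L\ge cn$ and (\ref{goal}) already holds.

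By (\ref{lr}), (\ref{dom}) and (\ref{shift}), and since $\PMD\le e^{-e_1(\lambda)+L}$, we have for large $n$,
\[
G\{\mbox{accept }\calH_0\}\le\frac1n+K\sqrt n\,e^{e_1(\beta)+K_1\ln n}\,\PMD\le\frac1n+K\sqrt n\,e^{-2L}\le\frac2n.
\]
The decision is a function of $T$. Hence, by the data processing inequality,
\begin{equation}
\label{retained}
D(G^T\|P_0^T)\ge\left(1-\frac2n\right)\ln\frac1{\PFA}-\ln2\ge e_0(\lambda)-L-K,
\end{equation}
where we used $\ln(1/\PFA)\ge[e_0(\lambda)-L]_+$ and $e_0(\lambda)\le Kn$. On the other hand, by (\ref{lr}), (\ref{dom}) and (\ref{shift}),
\begin{equation}
\label{total}
D(G\|P_0)\le\ln(K\sqrt n)+e_0(\beta)+\bE_G|S_\beta|\le e_0(\lambda)+KL.
\end{equation}

By (\ref{retained}) and (\ref{total}), the left-hand side of (\ref{key}) is at most $KL$. Let $\gamma_0\dfn ne^{-Kn/d}2^{-2m/d}$ be the first term in the bracket of (\ref{key}). If $\gamma_0\ge4\Lambda$, then (\ref{key}) gives
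\[
L\ge\frac{c\,\gamma_0^2}{n\,(2+m/n)^5}.
\]
If $\gamma_0<4\Lambda$, the same inequality holds because $\gamma_0^2/n\le K(\ln n)^2/n\le KL$. Since $n/d\ge1$, the constant $c$ can be absorbed in the factor $e^{-Kn/d}$. This proves (\ref{goal}), and completes the proof of Theorem \ref{thm:main}. $\Box$

\medskip\noindent
{\em Comment 1.} Multiplications by constants are free in our model, which strengthens the converse. The detector of the direct part needs few of them when $k=0$, $\{Z_t\}$ is IID and the waveform has a fixed number of levels. Samples with the same waveform level and in the same interval can be added first, so that $O(2^j)$ such multiplications suffice. For a fixed loss, this number does not grow with $n$.

\medskip\noindent
{\em Comment 2.} If $Z_t$ is Gaussian, then $\ell_t$ is quadratic and one product evaluates it. In that case, Theorem \ref{thm:main} holds with $k$ counting products only. The converse also shows that the $n$ squarings of the correlation--energy detector cannot be reduced to $\alpha n$, for any $\alpha<1$, without a loss in the exponents, even with the help of $O(n)$ comparisons. For non-Gaussian $Z_t$, our method gives no lower bound when $k\ge n$, even if only products are allowed. It also relies on the convexity of $\ell$, and so it does not cover the general noise $N_t$ of \cite{MM24}. Both questions remain open.

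\section{Detectors Based on Networks of Absolute Values}
\label{networks}

The statistic $\sum_tw_tY_t+\alpha\sum_t|Y_t|$ of \cite{Merhav22} is a network with one layer of $n$ absolute values. More generally, a {\em network of size $r$} computes $r$ units in sequence. Each unit is the absolute value of an affine combination of the samples and of the earlier units. A final affine combination is compared to a threshold. Since $|x|=2[x]_+-x$, this is the same as a rectifier (ReLU) network with $r$ neurons, arbitrary depth, arbitrary real weights and skip connections.

\begin{theorem}
\label{thm:relu}
Fix $\lambda\in(0,1)$, and let $n$ be large.
\begin{enumerate}
\item[(a)] Under Assumption A, every network of size $r$ has loss at least
\[
c\,(2+r/n)^{-5}\,2^{-4r/n}-(\ln n)/n.
\]
\item[(b)] Let $X_t=s_t+Z_t$, where $|s_t|\le s_{\max}$ and $\{Z_t\}$ is IID $\calN(0,\sigma_Z^2)$ with $\sigma_Z>0$. Then some network of size at most $r$ has loss at most $K(2+r/n)^4\,2^{-4r/n}$, where $K$ depends only on $s_{\max}$, $\sigma_Z$ and $\lambda$.
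\end{enumerate}
\end{theorem}

In the Gaussian case, therefore, the smallest network whose error probabilities are within a factor $n^A$ of those of the LRT, for fixed $A\ge1$, has $(\frac14+o(1))\,n\log_2n$ units. This includes $s_t\equiv0$, where the LRT is the energy detector. The construction in part (b) is Yarotsky's approximation of the square \cite{Yarotsky17}.

\medskip\noindent
{\em Proof of Theorem \ref{thm:relu}.}
A network of size $r$ is a $(0,r+1)$-detector, so (a) follows from Theorem \ref{thm:main}.

For (b), write $\ell_t(y)=\sigma y^2+w_ty+c_t$, where $\sigma>0$ is a constant and $w_t$ and $c_t$ are bounded. Let $j=\lfloor r/n\rfloor-2$. As before, we may assume that $j$ exceeds a large constant. Let $B^2=K_3j$, with a large constant $K_3$. Two units compute $u=\min\{|y|,B\}/B$. Another $j$ units compute the iterates $u_0=u$ and $u_i=1-|2u_{i-1}-1|$. The function
\[
f(u)=u-\sum_{i=1}^j4^{-i}u_i
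\]
is the piecewise linear interpolant of $u^2$ at the multiples of $2^{-j}$ in $[0,1]$ \cite{Yarotsky17}. Hence, $|f(u)-u^2|\le4^{-j}$.

Let $\tilde\ell_t(y)=\sigma B^2f(u)+w_ty+c_t$, shifted by a constant as in the direct part of Theorem \ref{thm:main}. On $[-B,B]$, we have $|\tilde\ell_t-\ell_t|\le Kj4^{-j}\le1$. So this interval contributes at most $z_t(1+Kj^22^{-4j})$ to each integral in (\ref{twomgf}). For $|y|>B$, we have
\[
w_ty+c_t-1\le\tilde\ell_t(y)\le\ell_t(y)+1.
\]
The marginals of $P_\lambda$ and $P_1$ are Gaussian with bounded means and variances. The region $|y|>B$ therefore contributes at most $Ke^{-cB^2}$ to each integral, and this is at most $K2^{-4j}$ when $K_3$ is large enough. The Chernoff bounds give a loss of at most $Kj^22^{-4j}$, and the network has $n(j+2)\le r$ units. $\Box$

\end{document}
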